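# Sharp Limits of Adaptation for Multiple Testing Using One-Group Shrinkage Priors with Polynomial Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far a prior on the global shrinkage parameter can make a one-group multiple testing rule adapt to unknown sparsity. We consider the sparse Gaussian sequence model with known variance, and the rule that thresholds posterior shrinkage weights at $1/2$. The local variances have a fixed, regularly varying density with tail index $a>0$ and survival function $\bar G$, subject to a mild condition at the origin. The hyperprior is arbitrary and may depend on $n$.

If the rule must be sharply minimax with $k\to\infty$ signals, we show that its best possible testing boundary with $q$ signals, $k\le q=o(n)$, is $\sqrt{2\log(n/q^*)}$. Here $q^*$ is the median of $k$, $q$ and $n\bar G(\sqrt n/q)$. The boundary is exact up to an additive $o(1)$ under both the misclassification loss and the FDP+FNP loss, and one explicit hyperprior attains it for all such $q$.

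For $a<2$, this gives sharp minimaxity over the whole sparse range. For $a>2$, there is a critical sparsity exponent $(a-2)/(2a-2)$. Adaptation is possible above it. On any interval of exponents below it, every hyperprior has worst-case risk at the minimax boundary that is asymptotically no better than that of never rejecting.

**Keywords:** multiple testing, global–local priors, hierarchical Bayes, adaptation, lower bounds, beta-min condition.

## 1 Introduction

In large-scale multiple testing, the right rejection threshold depends on the number of signals, which is rarely known. A main attraction of hierarchical Bayes methods is that the posterior of a hyperparameter is expected to make this adjustment automatically. It is therefore natural to ask when it can do so, if the hyperprior is chosen as well as possible.

Minimax theory provides a precise benchmark. Following Arias-Castro and Chen (2017), Abraham, Castillo and Roquain (2024) considered $q$ signals of size at least $\sqrt{2\log(n/q)}+b$ among $n$ Gaussian means. They showed that the minimax testing risk tends to $1-\Phi(b)$, and that it can be reached without knowing $q$.

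For continuous shrinkage priors, Carvalho, Polson and Scott (2010) suggested rejecting a hypothesis when its posterior shrinkage weight exceeds $1/2$. Datta and Ghosh (2013) and Ghosh et al. (2016) studied the Bayes risk of this rule, and Salomond (2017) bounded its frequentist risk. Paul, Ghosh and Chakrabarti (2025) proved its sharp minimaxity for horseshoe-type priors. Their adaptive results require $q$ to be of the order of a power of $\log n$. They asked whether this restriction can be relaxed, and they left heavier tails open. For the horseshoe itself, Banerjee, Castillo and Villers (2026) have since obtained adaptive sharp minimaxity for a credible-interval rule calibrated by marginal likelihood.

These results analyze particular calibrations. The negative results of Bhattacharya et al. (2016) and Castillo and Mismer (2018) concern posterior contraction under specified classes of priors. To our knowledge, no earlier work determines the testing boundary when the hyperprior is unrestricted. We do so here.

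We observe
$$X_i=\theta_i+Z_i,\qquad Z_i\overset{iid}{\sim}N(0,1),\qquad i=1,\dots,n,\tag{1}$$
and test $H_{0i}:\theta_i=0$ for all $i$. The prior is
$$\theta_i\mid\lambda_i,\tau\overset{ind}{\sim}N(0,\lambda_i^2\tau^2),\qquad \lambda_i^2\overset{iid}{\sim}G,\qquad v=\tau^2\sim\Pi_n,\tag{2}$$
where $G$ has density $u^{-a-1}L(u)$ on $(0,\infty)$. Here $a>0$, and $L$ is positive, continuous and slowly varying at infinity. The hyperprior $\Pi_n$ is any probability measure on $(0,\infty)$ that does not depend on the data.

Suppose the rule must remain minimax when there are only $k_n$ signals. Under a mild condition on $G$ at the origin, Theorems 1 and 3 show that its best boundary with $q_n\ge k_n$ signals is
$$T_n=\sqrt{2\log(n/q_n^*)},\qquad q_n^*=\max\Big[k_n,\ \min\big\{q_n,\ n\bar G(\sqrt n/q_n)\big\}\Big].\tag{3}$$
Corollary 1 turns this into a necessary and sufficient condition on $G$ for adaptation to all sparsity levels. The dividing tail index is $a=2$, whereas the horseshoe has $a=1/2$. For $a>2$, Theorem 2 shows that every hyperprior fails completely somewhere in each interval of sparsity exponents below $(a-2)/(2a-2)$.

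The informal reason is as follows. When $a>2$ and $v$ is small, the log marginal likelihood contains a multiple of $v\sum_i(Z_i^2-1)$, a random term of order $v\sqrt n$. A hyperprior can cancel any deterministic term, but it cannot cancel this one. Signals of size $O(\sqrt{\log n})$ contribute only $O(q\log n)$. Up to logarithms, they therefore influence the posterior only for $v\le q/\sqrt n$. At that scale the prior expects $n\bar G(\sqrt n/q)$ coordinates to escape shrinkage.

Section 2 recalls the minimax benchmark and the known results for the class (2). Section 3 states our results, Section 4 discusses their scope, and Section 5 contains the proofs.

### 1.1 Notations

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $\bar G=1-G$. Put
$$t_n(q)=\sqrt{2\log(n/q)},\qquad w(v)=\bar G(1/v),\qquad \gamma_a=\frac{a-2}{2a-2}\quad(a>2).$$
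A *sparsity sequence* is a sequence of integers $q_n\to\infty$ with $q_n/n\to0$. The number of nonzero entries of $\theta$ is $\|\theta\|_0$, and $\|\theta\|$ is its Euclidean norm. Positive constants $c,C$ may change from line to line. They may depend on $G$, but never on $n$ or the hyperprior. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants.

## 2 Existing Results on Sharp Minimax Testing

For a rule $\psi=(\psi_1,\dots,\psi_n)\in\{0,1\}^n$, let $V$ count the rejected nulls and $U$ the signals that are not rejected. When $\|\theta\|_0=q\ge1$, define
$$R_1(\theta,\psi)=E_\theta\frac{V+U}{q},\qquad R_2(\theta,\psi)=E_\theta\Big[\frac{V}{\max(\sum_i\psi_i,1)}+\frac Uq\Big].$$
These are the normalized misclassification risk and FDR+FNR. Both equal one for the rule that never rejects.

Let $\Theta(\mu,q)$ consist of the vectors with exactly $q$ nonzero entries, each at least $\mu$ in absolute value. For every sparsity sequence and fixed $b\in\mathbb R$, Abraham et al. (2024) proved that
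$$\inf_\psi\ \sup_{\theta\in\Theta(t_n(q_n)+b,\,q_n)}R_j(\theta,\psi)\to\bar\Phi(b),\qquad j=1,2.\tag{4}$$
If $q_n\lesssim n^\gamma$ for some $\gamma<1$, the Benjamini–Hochberg procedure with a suitably vanishing level attains (4) without knowledge of $q_n$.

Paul et al. (2025) assume in addition that $L$ is bounded above and eventually bounded away from zero. With $n\tau/q_n$ converging to a positive constant, they show that the half-threshold rule attains (4) for $a=1/2$ and fails for $a>1/2$. For $a=1/2$ and $q_n\asymp(\log n)^\delta$, they also attain (4) with hyperpriors that confine $\tau$ to within a logarithmic factor of $1/n$. In that range $t_n(q_n)=\sqrt{2\log n}+o(1)$, so a single threshold serves all the sparsity levels considered.

## 3 Theoretical Results

With $\kappa_i=1/(1+\lambda_i^2\tau^2)$, the full Bayes rule is
$$\psi_i^{\Pi_n}=\mathbf 1\{E(1-\kappa_i\mid X)>1/2\}.\tag{5}$$
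Write $\mathcal R_j(\Pi_n;\mu,q)=\sup_{\theta\in\Theta(\mu,q)}R_j(\theta,\psi^{\Pi_n})$. We call $(\Pi_n)$ *sharply minimax at* $(q_n)$ under loss $j$ if $\mathcal R_j(\Pi_n;t_n(q_n)+b,q_n)\to\bar\Phi(b)$ for every fixed $b$.

**Assumption on $G$.** All results below concern the model (1) and the prior (2), and assume
$$\limsup_{u\downarrow0}\,G(u)/G(2u)<1.\tag{A}$$
This holds if the density is nondecreasing near zero, or regularly varying there with index greater than $-1$. It covers the horseshoe, horseshoe+, three-parameter beta, generalized double Pareto and Student priors. Condition (A) is used only to handle $\tau>1$, and can be dropped for hyperpriors on $(0,1]$. We do not require $L$ to be bounded.

We begin with a finite-sample inequality. It says that, above a certain scale, the order of magnitude of $v$ under the posterior hardly depends on the true mean vector.

**Proposition 1.** *Let $a>1$ and $\xi\in(0,1)$. There is a constant $C=C(G,\xi)$ such that, for every $n$, every hyperprior $\Pi$, all $0<v_0<v_1\le1$ and all $\theta,\theta'\in\mathbb R^n$,*
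$$P_\theta\{\Pi(v\ge v_1\mid X)>\xi\}\le P_{\theta'}\{\Pi(v\le v_0\mid X)\le\xi\}+C\Big\{\frac{v_0}{v_1}+\Big(\frac{\mathcal E}{v_1\sqrt n}\Big)^{1/2}\Big\},$$
*where $\mathcal E=1+\|\theta\|_0+\|\theta'\|_0+\|\theta\|^2+\|\theta'\|^2$.*

In our applications $P_\theta$ and $P_{\theta'}$ can be asymptotically singular, so the usual two-point argument is unavailable. The proof instead changes the variance of the null coordinates by an undetectable amount. This change moves the marginal likelihood more than the signals do.

### 3.1 Lower Bounds for Arbitrary Hyperpriors

A hyperprior can always be tailored to one sparsity level. Our first theorem gives the cost of also being valid at a smaller level $k_n$.

**Theorem 1.** *Let $(q_n)$ be a sparsity sequence and $1\le k_n\le q_n$. Suppose that $(\Pi_n)$ satisfies one of the following conditions.*

* **(C1)** *The expected number of rejections of (5) under $\theta=0$ is $O(k_n)$.*
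* **(C2)** *$(k_n)$ is a sparsity sequence at which $(\Pi_n)$ is sharply minimax under one of the two losses.*

*Then, with $T_n$ as in (3), for every fixed $b\in\mathbb R$,*
$$\liminf_{n\to\infty}\mathcal R_j(\Pi_n;T_n+b,q_n)\ge\bar\Phi(b),\qquad j=1,2.$$

The next theorem places no condition on the hyperprior.

**Theorem 2.** *Let $a>2$ and $0\le\gamma_1<\gamma_2\le\gamma_a$. For every sequence of hyperpriors and every fixed $b\in\mathbb R$,*
$$\liminf_{n\to\infty}\ \max_{n^{\gamma_1}\le q\le n^{\gamma_2}}\mathcal R_j(\Pi_n;t_n(q)+b,q)\ge1,\qquad j=1,2.$$

**Remark 1.** For the Benjamini–Hochberg procedure the same maximum tends to $\bar\Phi(b)$, which is arbitrarily small for large $b$. The data thus contain enough information for adaptation, but no posterior from (2) passes it on to the rule (5).

### 3.2 A Hyperprior Attaining the Lower Bound

Let $K(v)$ be the Kullback–Leibler divergence $\int\phi\log(\phi/m_v)$, where $m_v$ is the marginal density of $X_i$ given $\tau^2=v$. Given $1\le k_n=o(n)$, define $\underline v$ by $nw(\underline v)=k_n$, and set
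$$p_n(v)=nw(v)+(\log n)^2\big\{v\sqrt n+\sqrt{nw(v)}\big\},$$
$$\Pi_n^*(dv)\propto\exp\{nK(v)-p_n(v)\}\,\mathbf 1\{\underline v\le v\le1\}\,\frac{dv}{v}.\tag{6}$$
This hyperprior depends only on $n$, $k_n$ and $G$.

**Theorem 3.** *With the hyperprior (6), the expected number of rejections of (5) under $\theta=0$ is $o(k_n)$. For every sparsity sequence $q_n\ge k_n$ and every fixed $b\in\mathbb R$,*
$$\mathcal R_j(\Pi_n^*;T_n+b,q_n)\to\bar\Phi(b),\qquad j=1,2.$$
*In particular, $(\Pi_n^*)$ satisfies (C1), and also (C2) when $(k_n)$ is a sparsity sequence.*

**Remark 2.** The factor $e^{nK(v)}$ cancels the mean of the null log likelihood, and the second part of $p_n$ dominates its fluctuations. The factor $e^{-nw(v)}$ plays the role of the beta hyperpriors of Castillo and van der Vaart (2012) and Song (2020). Truncation from below follows van der Pas, Szabó and van der Vaart (2017a).

**Remark 3.** Taking $k_n=q_n$ shows that every $a>0$ permits sharp minimaxity when the sparsity is known. This is consistent with the negative result of Paul et al. (2025), which concerns $\tau\asymp q_n/n$. For general $a$ the appropriate scale solves $w(\tau^2)=q_n/n$. The corresponding calibration for estimation appears in Song (2020) and Han (2026).

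**Corollary 1.** *The following statements hold under either loss.*

1. *Some sequence of hyperpriors is sharply minimax at every sparsity sequence if and only if*
$$\liminf_{u\to\infty}\frac{\log\{u^2\bar G(u)\}}{\sqrt{\log u}}\ge0.\tag{7}$$
*In that case (6) with $k_n=1$ is such a sequence.*
2. *If $a>2$ and $\gamma>\gamma_a$, then (6) with $k_n=1$ is sharply minimax at every sparsity sequence with $q_n\ge n^\gamma$.*
3. *Let $a>2$ and $\gamma<\gamma_a$, and let $k_n\le q_n\le n^\gamma$ be sparsity sequences. Some sequence of hyperpriors is sharply minimax at both if and only if $\log(q_n/k_n)=o(\sqrt{\log n})$.*

**Remark 4.** Condition (7) holds for $a<2$, and for $a=2$ when $L$ is eventually bounded away from zero. For these priors, including those with $a<1/2$, a suitable hyperprior removes the logarithmic sparsity assumption of Paul et al. (2025) entirely. For $a>2$, an interval of sparsity levels starting at a power of $\log n$ can be extended to $\exp\{o(\sqrt{\log n})\}$ and no further.

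**Remark 5.** For $a>2$, $k_n=1$ and $q_n=n^{\gamma+o(1)}$, the boundary has three regimes.

| Sparsity exponent | Limit of $T_n^2/(2\log n)$ | Boundary, to first order |
|---|---|---|
| $0<\gamma\le\frac12-\frac1a$ | $1$ | Bonferroni |
| $\frac12-\frac1a<\gamma<\gamma_a$ | $a(\frac12-\gamma)$ | intermediate |
| $\gamma_a\le\gamma<1$ | $1-\gamma$ | minimax |

A Student prior with $\nu$ degrees of freedom has $a=\nu/2$, so it permits full adaptation exactly when $\nu\le4$. For $\nu=6$ the regimes change at $q=n^{1/6}$ and $q=n^{1/4}$.

The conclusions extend to other common rules, including the credible-interval rule of van der Pas et al. (2017b) and Banerjee et al. (2026).

**Proposition 2.** *Fix $\alpha\in(0,1)$.*

1. *Theorems 1–3 and Corollary 1 hold with the cutoff $\alpha$ in place of $1/2$ in (5). They also hold for the rule that rejects when the equal-tailed marginal credible interval of mass $\alpha$ excludes zero.*
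2. *Theorems 1 and 2 hold for the empirical Bayes versions of these rules that plug in a measurable maximizer of $\sum_i\log m_v(X_i)-\mathrm{pen}_n(v)$. The penalty may be any deterministic function with values in $(-\infty,\infty]$ for which a finite maximum is attained.*

The second part includes the marginal maximum likelihood estimator on any deterministic compact subinterval of $(0,\infty)$, which may vary with $n$.

## 4 Concluding Remarks

For the class (2) under (A), formula (3) describes exactly what the choice of hyperprior can achieve. With known sparsity the tail index imposes no restriction. With unknown sparsity, an index above two lets fluctuations of the null sample variance control the global parameter when the signals are few.

The hyperprior (6) is designed to prove sharpness. We make no claim about its finite-sample performance, or that a default hyperprior attains the same boundary. The lower bounds assume a known noise variance, a fixed local law and a fixed cutoff. They do not cover estimators of $\tau$ that count exceedances, or hierarchies that also learn the shape of $G$. It would be interesting to find the boundary when the cutoff may vanish with $n$.

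## 5 Proofs

### 5.1 Auxiliary Results

The function $\bar G$ is continuous, strictly decreasing and regularly varying of index $-a$. Put $A=a+1$. Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6), together with $0<\bar G(1)\le\bar G(u)\le1$ for $u\le1$, give for all $z\ge1$
$$\bar G(u/z)\le Cz^A\bar G(u)\quad(u>0),\qquad \bar G(zu)\le Cz^{-a/2}\bar G(u)\quad(u\ge1).\tag{8}$$

Write $s=v\lambda^2$, $y=x^2/2$ and $\ell=1+y$, and define
$$\rho_s(x)=(1+s)^{-1/2}e^{ys/(1+s)},\qquad r_v(x)=\frac{m_v(x)}{\phi(x)}=E\rho_s(x),\qquad B_v(x)=\bar G(\ell/v)\,\ell^{-1/2}e^y.$$
Let $Q_{x,v}$ be the posterior law of $s$ given $x$ and $v$, and let $h_v(x)$ be the mean of $s/(1+s)$ under it. These laws form an exponential family in $y$. Hence $Q_{x,v}$ increases stochastically with $|x|$, and
$$\frac{\partial}{\partial y}\log r_v(x)=h_v(x)\in[0,1],\qquad h_v\text{ is nondecreasing in }|x|.\tag{9}$$

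**Lemma 1.**

1. *Uniformly in $x$ and $v\le1$, $r_v(x)\asymp1+B_v(x)$.*
2. *For $v\le1$, $Q_{x,v}(s>\ell^{-2})\le CB_v(x)$ and $Q_{x,v}(s\le\sqrt\ell)\le C/B_v(x)+C/\ell$.*
3. *For each $M>0$, $\sup_{v\ge1}Q_{x,v}(s\le M)\to0$ as $|x|\to\infty$. Also $h_v(0)\ge c\min(v,1)$ for all $v>0$.*
4. *If $a>1$, $v_0\le1$ and $Z\sim N(0,1)$, then $E\{Z^2\sup_{v\le v_0}h_v(Z)\}\le Cv_0$.*

*Proof.* For $s\le\ell^{-2}$ we have $\rho_s\le e$. For $s>\ell^{-2}$ we claim that
$$\rho_s(x)\le Ce^y\ell^{-1/2}\min\{1,(s/\ell)^{A+1}\}.$$
If $s<1$, this follows from $\rho_s\le e^{y/2}$ and $s/\ell>\ell^{-3}$. If $s\ge1$, put $z=\ell/(1+s)$. Then $\rho_s\le e^{y+1}\ell^{-1/2}z^{1/2}e^{-z}$, while $z^{1/2}e^{-z}\le C\min(1,z^{-A-1})$ and $1/z\le2s/\ell$. This proves the claim.

By (8),
$$E\min\{1,(s/\ell)^{A+1}\}=(A+1)\int_0^1u^A\bar G(u\ell/v)\,du\le C\bar G(\ell/v).$$
Hence $E[\rho_s;s>\ell^{-2}]\le CB_v$.

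For the reverse bound, $r_v\ge E(1+\lambda^2)^{-1/2}$ when $v\le1$. By (8), for a large constant $C_1$ the event $\ell<s\le C_1\ell$ has probability at least $\bar G(\ell/v)/2$. On it $\rho_s\ge ce^y\ell^{-1/2}$. This proves part 1 and the first bound of part 2. The second bound follows from
$$Q_{x,v}(s\le\sqrt\ell)\le\frac{e+\bar G(\ell^{-2}/v)\,e^{y-y/(1+\sqrt\ell)}}{cB_v}\le\frac C{B_v}+C\ell^{3A+1/2}e^{-y/(1+\sqrt\ell)}.$$

For part 3, condition (A) and positivity of the density give $G(u)\le C_M\{G(2u)-G(u)\}$ for $u\le2M$. Thus $P(s\le2M)\le C_MP(2M<s\le4M)$ for all $v\ge1$, and
$$\frac{Q_{x,v}(s\le M)}{Q_{x,v}(s>M)}\le C_M\sqrt{1+4M}\,\exp\Big\{-y\Big(\frac{2M}{1+2M}-\frac M{1+M}\Big)\Big\}.$$
This proves the limit. With $M=1$ and $x=0$ it also gives $h_v(0)\ge c$ for $v\ge1$. For $v\le1$, we have directly $h_v(0)\ge vE\{\lambda^2(1+\lambda^2)^{-3/2}\}$.

For part 4, the inequality $ze^{-z^2/4}\le1$ gives $\phi(x)\rho_s(x)\le|x|^{-1}e^{-x^2/\{4(1+s)\}}$. The right side increases with $s$. Since $r_v\ge c$, writing $s_0=v_0\lambda^2$ bounds the required expectation by
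$$CE\Big[\frac{s_0}{1+s_0}\int|x|e^{-x^2/\{4(1+s_0)\}}dx\Big]=4Cv_0E\lambda^2,$$
and $E\lambda^2<\infty$ because $a>1$. ∎

Let $H(x)=\int h_v(x)\,\Pi(dv\mid X)$, so that $E(1-\kappa_i\mid X)=H(X_i)$. This function is continuous and nondecreasing in $|x|$. Almost surely, the rule (5) is therefore
$$\psi_i=\mathbf 1\{|X_i|>\hat t\},\qquad \hat t=\inf\{x\ge0:H(x)>1/2\}.$$
For $t>0$, define $v(t)$ by $w(v(t))=e^{-t^2/2}$. It decreases to zero as $t\to\infty$. By (8), for fixed $\epsilon>0$,
$$\frac{v(t)}{v(t+\epsilon)}\ge ce^{\epsilon t/A},\qquad \inf_{v\ge v(t),\ |x|\ge t+\epsilon}B_v(x)\to\infty\quad(t\to\infty).\tag{10}$$
The second assertion uses $B_v(x)\ge c\ell^{-A-1/2}e^{y-t^2/2}$, whose right side increases in $y$ for large $y$.

**Lemma 2.** *Fix $M\ge1$ and $\epsilon>0$. For all sufficiently large $t$, whatever the data and hyperprior,*

* *(a) $\Pi(v\ge Mv(t)\mid X)\le1/4$ implies $\hat t>t$;*
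* *(b) $\Pi(v<v(t)\mid X)\le1/4$ implies $\hat t\le t+\epsilon$.*

*Proof.* For $v\le Mv(t)$, (8) gives $B_v(t)\le CM^A/t$. By Lemma 1(2), $h_v(t)\to0$ uniformly over these $v$. In (a) we thus have $H(t)\le1/4+o(1)$.

By (10) and Lemma 1(2)–(3), $h_v(t+\epsilon)\to1$ uniformly over $v\ge v(t)$. In (b) we thus have $H(t+\epsilon)\ge3/4-o(1)$. ∎

**Lemma 3.** *Let $(q_n)$ be a sparsity sequence, and let $\theta$ have $q_n$ nonzero entries, all equal to $\mu_n\to\infty$. For fixed $\epsilon>0$ and $z\in\mathbb R$, put $\mathcal A=\{\hat t\le t_n(q_n)-\epsilon\}$ and $\mathcal B=\{\hat t>\mu_n+z\}$. Then*
$$R_j(\theta,\psi)\ge P_\theta(\mathcal A)+\Phi(z)P_\theta(\mathcal B\setminus\mathcal A)-o(1),\qquad j=1,2.$$

*Proof.* The number $N$ of nulls with $|X_i|>t_n(q_n)-\epsilon$ is binomial, with mean of order $q_ne^{\epsilon t_n(q_n)}/t_n(q_n)$. So $N/q_n\to\infty$ in probability. On $\mathcal A$, both losses are at least $N/(N+q_n)$.

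On $\mathcal B$, both losses are at least the fraction of signals with $|X_i|\le\mu_n+z$, which tends to $\Phi(z)$ in probability. Bounded convergence completes the proof. ∎

### 5.2 Proofs of the Lower Bounds

**Proof of Proposition 1.** Put $\eta=\{\mathcal E/(v_1\sqrt n)\}^{1/2}$ and $\delta=\eta/\sqrt n$. We may assume that $\eta$ is smaller than a constant depending on $G$ and $\xi$, since otherwise the claim is trivial. Let $J$ be the union of the supports of $\theta$ and $\theta'$. Then
$$|J|\le\mathcal E\le n/2,\qquad \eta\ge n^{-1/4},\qquad \delta nv_1=\mathcal E/\eta.$$

Construct two samples from the same noise:
$$X'=\theta'+Z,\qquad \tilde X_i=\begin{cases}\theta_i+Z_i,&i\in J,\\ \sqrt{1-\delta}\,Z_i,&i\notin J.\end{cases}$$
The Kullback–Leibler divergence of the law of $\tilde X$ from $P_\theta$ is at most $n\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\eta/2$.

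Define
$$D(v)=\sum_i\{\log r_v(X_i')-\log r_v(\tilde X_i)\},\qquad \Delta=\inf_{v\ge v_1}D(v)-\sup_{v\le v_0}D(v).$$
By (9), a summand with $i\notin J$ lies between $\delta Z_i^2h_v(0)/2$ and $\delta Z_i^2h_v(Z_i)/2$. A summand with $i\in J$ lies between $-\tilde X_i^2/2$ and $(X_i')^2/2$. Lemma 1(3) now gives
$$2\Delta\ge c\delta v_1\sum_{i\notin J}Z_i^2-\delta\sum_{i\notin J}Z_i^2\sup_{v\le v_0}h_v(Z_i)-\sum_{i\in J}\{\tilde X_i^2+(X_i')^2\}.$$

By Chebyshev's inequality, the first term is at least $c\delta nv_1/4$ with probability at least $1-C/n$. By Lemma 1(4), the two subtracted terms have total expectation at most
$$C\delta nv_0+2\mathcal E=\delta nv_1(Cv_0/v_1+2\eta).$$
Markov's inequality shows that, outside an event of probability at most $C(v_0/v_1+\eta)$,
$$\Delta\ge c\,\mathcal E/\eta\ge2\log(1/\xi).$$

Since $\Pi(dv\mid X')\propto e^{D(v)}\Pi(dv\mid\tilde X)$, this bound and $\Pi(v\ge v_1\mid\tilde X)>\xi$ together imply
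$$\Pi(v\le v_0\mid X')\le\frac{e^{-\Delta}}{\Pi(v\ge v_1\mid\tilde X)}\le\xi.$$
Adding the total variation error proves the proposition. ∎

We next transfer this comparison to the threshold $\hat t$. Define $\zeta_n(q)=\{-2\log\bar G(\sqrt n/q)\}^{1/2}$, so that $v(\zeta_n(q))=q/\sqrt n$.

**Lemma 4.** *Let $a>1$ and fix $\epsilon>0$. Suppose that $\theta$ and $\theta'$ each have at most $q_n\ge1$ nonzero entries, all of size $O(\sqrt{\log n})$. If $\sqrt{\log n}\lesssim x_n\le\zeta_n(q_n)-\epsilon$, then, for any hyperpriors,*
$$P_\theta(\hat t\le x_n)\le P_{\theta'}(\hat t\le x_n+\epsilon)+o(1).$$

*Proof.* Take $v_1=v(x_n)$ and $v_0=v(x_n+\epsilon/2)$. By Lemma 2, $\hat t\le x_n$ implies $\Pi(v\ge v_1\mid X)>1/4$, and $\Pi(v\le v_0\mid X)\le1/4$ implies $\hat t\le x_n+\epsilon$.

By (10), $v_0/v_1\to0$ and $v_1\sqrt n\ge cq_ne^{\epsilon x_n/A}$. Since $\mathcal E=O(q_n\log n)$, the error in Proposition 1 with $\xi=1/4$ tends to zero. ∎

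We also record two elementary facts. If $q_n>\sqrt n$, then $n\bar G(\sqrt n/q_n)\ge n\bar G(1)$. For a sparsity sequence and large $n$, it follows that
$$q_n^*<q_n\quad\Longrightarrow\quad q_n\le\sqrt n\ \text{ and }\ T_n=\min\{t_n(k_n),\zeta_n(q_n)\}.\tag{11}$$
For $a>2$, regular variation gives, uniformly in $1\le q\le\sqrt n$,
$$n\bar G(\sqrt n/q)/q=n^{o(1)}\,(q/n^{\gamma_a})^{a-1}.\tag{12}$$

**Proof of Theorem 1.** Under (C1) take $\theta'=0$. Under (C2) let $\theta'$ have $k_n$ nonzero entries equal to $t_n(k_n)$. We first show that
$$P_{\theta'}\{\hat t\le t_n(k_n)-\epsilon\}\to0\quad\text{for every }\epsilon>0.\tag{13}$$

Under (C1), the number $N$ of observations with $|X_i|>t_n(k_n)-\epsilon$ satisfies $N/k_n\to\infty$ in probability, as in Lemma 3. All of them are rejected on the event in (13), so (C1) forces (13).

Under (C2), use sharp minimaxity at $b=0$ and Lemma 3 with $z=-\epsilon$. The upper limit of the probability in (13) is then at most $\{1/2-\Phi(-\epsilon)\}/\Phi(\epsilon)$. As $\epsilon\downarrow0$, this bound tends to zero while the events increase. Hence (13) holds.

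Now let $\theta$ have $q_n$ nonzero entries equal to $T_n+b$. Apply Lemma 3 with $z=-b-2\epsilon$, so that $\mathcal B=\{\hat t>T_n-2\epsilon\}$. It suffices to prove that $P_\theta(\mathcal A\cup\mathcal B)\to1$. This gives $R_j\ge\bar\Phi(b+2\epsilon)-o(1)$, and $\epsilon$ is arbitrary.

When $q_n^*=q_n$, the union is the whole sample space. Consider therefore a subsequence on which $q_n^*<q_n$. By (11), $T_n\asymp\sqrt{\log n}$. Moreover $a>1$: otherwise $\inf_{u\ge1}u^2\bar G(u)>0$, which would give $n\bar G(\sqrt n/q_n)\ge cq_n^2>q_n$ for large $n$. Lemma 4, (11) and (13) now yield
$$P_\theta(\hat t\le T_n-2\epsilon)\le P_{\theta'}\{\hat t\le t_n(k_n)-\epsilon\}+o(1)\to0.\qquad∎$$

**Proof of Theorem 2.** Fix an integer $m\ge2$ and distinct $g_1,\dots,g_m\in(\gamma_1,\gamma_2)$. Put $q^{(l)}=\lceil n^{g_l}\rceil$ and $x_l=t_n(q^{(l)})$. Let $\theta^{(l)}$ have $q^{(l)}$ nonzero entries equal to $x_l+b$.

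By (12), $\zeta_n(q^{(l)})-x_l\to\infty$. Applying Lemma 4 in both directions gives
$$P_{\theta^{(l)}}(\hat t\le x_l+m)\le P_0(\hat t\le x_l+m+1)+o(1),$$
$$P_0(\hat t\le x_l-2)\le P_{\theta^{(l)}}(\hat t\le x_l-1)+o(1).$$
The intervals $(x_l-2,\,x_l+m+1]$ are disjoint for large $n$. Therefore
$$\sum_{l=1}^mP_{\theta^{(l)}}(x_l-1<\hat t\le x_l+m)\le1+o(1),$$
and some summand is at most $1/m+o(1)$. Lemma 3 with $\epsilon=1$ and $z=m-b$ gives
$$\max_lR_j(\theta^{(l)},\psi)\ge(1-1/m)\Phi(m-b)-o(1).$$
Let $n\to\infty$ and then $m\to\infty$. ∎

### 5.3 Proof of the Upper Bound

**Proof of Theorem 3.** Let $\theta$ have support $S$ of size $q$, where either $q=0$ or $q=q_n$. All estimates below are uniform over the vectors under consideration.

*Step 1: the null log likelihood.* Since $K(v)=-E\log r_v(Z)$, the process
$$W(v)=\sum_{i\notin S}\{\log r_v(Z_i)+K(v)\}$$
is centered. We claim that the event
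$$\Omega=\{|W(v)|\le p_n(v)/2\ \text{ for all }v\in[\underline v,1]\}$$
has probability $1-o(1/n)$.

Write $r_v-1=f_1+f_2$, with $f_1=E[\rho_s-1;s\le1/2]$ and $f_2=E[\rho_s-1;s>1/2]$. For fixed $s$, Gaussian integration gives $E\rho_s(Z)=1$. For $s\le1/2$ it also gives
$$E\{\rho_s(Z)-1\}^2=(1-s^2)^{-1/2}-1\le s^2.$$
Put $d=\min(1,3a/4)$, so that $E\lambda^{2d}<\infty$. By Minkowski's inequality and regular variation, for $v\le1$,
$$Ef_1(Z)^2\le(v^dE\lambda^{2d})^2\le C\{v^2+w(v)\},\qquad E|f_2(Z)|\le2P(s>1/2)\le Cw(v).$$
Because $r_v\ge c$,
$$(\log r_v)^2e^{|\log r_v|/2}\le C\min\{|r_v-1|,(r_v-1)^2\}\le C(4f_1^2+2|f_2|).$$
Using $e^z\le1+z+z^2e^{|z|}/2$ and independence, we obtain
$$Ee^{\nu W(v)}\le\exp[Cn\nu^2\{v^2+w(v)\}],\qquad|\nu|\le1/2.$$
On $[\underline v,1]$ we have $\sigma:=v\sqrt n+\sqrt{nw(v)}\ge1$. Taking $\nu=\pm1/(2\sigma)$ gives
$$P\{|W(v)|>p_n(v)/4\}\le Ce^{-(\log n)^2/8}.\tag{14}$$

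Next, $|\partial\log\rho_s(x)/\partial\log s|\le(1+x^2)/2$. So $\log r_v(x)$ is Lipschitz in $\log v$ with the same constant, and $K$ with constant one. On the event $\sum_iZ_i^2\le3n$, which has probability at least $1-e^{-cn}$, the process $W$ is thus $3n$-Lipschitz in $\log v$.

By (8), $\log(1/\underline v)=O(\log n)$. Apply (14) on a grid of mesh $1/n$ in $\log v$, starting at $\underline v$. The grid has $O(n\log n)$ points. Since $p_n$ is increasing and at least $(\log n)^2$ on $[\underline v,1]$, comparison with the nearest grid point below proves the claim.

*Step 2: false discoveries.* The function $p_n$ increases continuously from $0$ to $\infty$. Let $v^\circ$ solve $p_n(v^\circ)=q$, with $v^\circ=0$ if $q=0$. Define
$$\bar v=\max(\underline v,v^\circ),\qquad \bar p=p_n(\bar v),\qquad v(\bar t)=\bar v.$$
Then $nw(\bar v)\le\max(k_n,q)$, so $\bar v\to0$ and $\bar t\to\infty$. Also $\bar p\ge\max\{q,(\log n)^2\}$.

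The posterior density $f$ of $v$ with respect to $dv/v$ is proportional to $e^{F(v)}$, where
$$F(v)=W(v)-p_n(v)+\sum_{i\in S}\{\log r_v(X_i)+K(v)\}.$$
Put $\Lambda(v)=\sum_{i\in S}\log\{1+B_v(X_i)\}$, which is nondecreasing in $v$. Lemma 1(1) gives $0\le K(v)\le C$ and, on $\Omega$,
$$\Lambda(v)-\tfrac32p_n(v)-Cq\le F(v)\le\Lambda(v)-\tfrac12p_n(v)+Cq.$$
Bound the normalizing constant from below by integrating over $[\bar v,2\bar v]$, where $p_n\le C\bar p$. On $\Omega$, this yields
$$f(v)\le\exp\{\Lambda(v)-\Lambda(\bar v)-p_n(v)/2+C\bar p\}.\tag{15}$$

Let $\beta=\min(1,a/4)$. For $1\le z\le1/\bar v$, (8) gives
$$\Lambda(z\bar v)-\Lambda(\bar v)\le q(C+A\log z),\qquad p_n(z\bar v)\ge cz^\beta\bar p.$$
The first bound holds however large the signals are. Hence there is a constant $M\ge1$ such that $f(z\bar v)\le z^{-\bar p}$ for $z\ge M$. It follows that $\Pi_n^*(v\ge M\bar v\mid X)\le1/\bar p\to0$ on $\Omega$.

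By Lemma 2(a), $\hat t>\bar t$ on $\Omega$ for large $n$. Consequently,
$$E_\theta V\le2n\bar\Phi(\bar t)+nP(\Omega^c)\le\frac{nw(\bar v)}{\bar t}+o(1)=o\{\max(k_n,q)\}.\tag{16}$$
For $q=0$ this is the first assertion of the theorem. From now on, $q=q_n\ge k_n$.

*Step 3: $\bar t=T_n+o(1)$.* Let $q^\circ=\min\{q,n\bar G(\sqrt n/q)\}$. The equation $p_n(v^\circ)=q$ implies $nw(v^\circ)\le q$ and $v^\circ\le q/\sqrt n$, so $nw(v^\circ)\le q^\circ$. Since $q_n^*=\max(k_n,q^\circ)$ and $nw(\bar v)=\max\{k_n,nw(v^\circ)\}$,
$$0\le\bar t-T_n\le\frac1{T_n}\log\frac{q^\circ}{nw(v^\circ)}.\tag{17}$$

One of the three terms of $p_n(v^\circ)$ is at least $q/3$. If it is the first, the right side of (17) is at most $(\log3)/T_n\to0$.

Otherwise $q\le3\sqrt n(\log n)^2$, so $T_n\gtrsim\sqrt{\log n}$, and
$$v^\circ\ge\frac{q}{3\sqrt n(\log n)^2}\qquad\text{or}\qquad nw(v^\circ)\ge\frac{q^2}{9(\log n)^4}.$$
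In both cases the ratio in (17) is at most $(\log n)^C$, using (8) in the first. The right side of (17) again tends to zero.

*Step 4: missed signals.* Let $\theta\in\Theta(T_n+b,q)$ and fix $\epsilon>0$. Put
$$I=\{i\in S:|X_i|>\bar t+2\epsilon\},\qquad v_\epsilon=v(\bar t+\epsilon).$$
By Step 3, each signal belongs to $I$ with probability at least $\Phi(b-2\epsilon)-o(1)$. By Chebyshev's inequality, the event $\Omega'=\Omega\cap\{|I|\ge q\Phi(b-3\epsilon)\}$ has probability tending to one.

We show that $\Pi_n^*(v<v_\epsilon\mid X)\to0$ on $\Omega'$. If $\bar v=\underline v$, this probability is zero. Otherwise $q=\bar p\ge(\log n)^2$. For $i\in I$ and large $n$, (10) gives $B_{v_\epsilon}(X_i)\ge1$. By (8) and (10),
$$\frac{1+B_{\bar v}(X_i)}{1+B_{v_\epsilon}(X_i)}\ge\frac{B_{\bar v}(X_i)}{2B_{v_\epsilon}(X_i)}\ge c\Big(\frac{\bar v}{v_\epsilon}\Big)^{a/2}\to\infty.$$
Thus $\{\Lambda(\bar v)-\Lambda(v_\epsilon)\}/q\to\infty$ uniformly on $\Omega'$. By (15), $f(v)\le e^{-q}$ for all $v<v_\epsilon$ and large $n$, so
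$$\Pi_n^*(v<v_\epsilon\mid X)\le e^{-q}\log(1/\underline v)\to0.$$

Lemma 2(b) gives $\hat t\le\bar t+2\epsilon$ on $\Omega'$, so every index in $I$ is rejected. On $\Omega'$, therefore, $U/q\le\bar\Phi(b-3\epsilon)$, and the false discovery proportion is at most $V/\{q\Phi(b-3\epsilon)\}$. Off $\Omega'$, both proportions are at most one. With (16), we obtain
$$\mathcal R_j(\Pi_n^*;T_n+b,q_n)\le\bar\Phi(b-3\epsilon)+o(1),\qquad j=1,2.$$
Let $\epsilon\downarrow0$. The matching lower bound is Theorem 1 under (C1). ∎

### 5.4 Proofs of the Remaining Results

**Proof of Corollary 1.** The risk $\mathcal R_j(\Pi_n;\mu,q)$ is nonincreasing in $\mu$. If $T_n-t_n(q_n)\to0$, Theorem 3 therefore shows that (6) is sharply minimax at $(q_n)$. If instead $T_n-t_n(q_n)\ge\delta>0$ along a subsequence, Theorem 1 shows that any hyperpriors satisfying (C2) have
$$\mathcal R_j(\Pi_n;t_n(q_n),q_n)\ge\Phi(\delta)-o(1)$$
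along it. They are then not sharply minimax at $(q_n)$.

Since $T_n-t_n(q_n)=2\log(q_n/q_n^*)/\{T_n+t_n(q_n)\}$, (11) shows that $T_n-t_n(q_n)\to0$ is equivalent to
$$\log(q_n/q_n^*)=o(\sqrt{\log n}).\tag{18}$$

In part 2, (11) and (12) give $q_n^*=q_n$ for large $n$. In part 3, (12) gives $n\bar G(\sqrt n/q_n)\le q_nn^{-\delta}$ for some $\delta>0$ and large $n$. So (18) holds exactly when $\log(q_n/k_n)=o(\sqrt{\log n})$.

For part 1, assume (7) and take $k_n=1$. If $q_n^*<q_n$, then $u=\sqrt n/q_n$ lies in $[1,\sqrt n]$ and $q_n^*\ge q_n^2u^2\bar G(u)$. Thus
$$0\le\log(q_n/q_n^*)\le-\log\{u^2\bar G(u)\},$$
and (7) implies (18).

If (7) fails, there are $\delta>0$ and $u_m\to\infty$ with $u_m^2\bar G(u_m)\le e^{-3\delta\sqrt{\log u_m}}$. Set $k_n=\lceil\log n\rceil$. Define a subsequence of sample sizes and sparsities by
$$q=\big\lceil e^{\delta\sqrt{\log u_m}}\big\rceil,\qquad n=\lceil q^2u_m^2\rceil,$$
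and put $q_n=k_n$ for all other $n$. Along the subsequence, $n\bar G(\sqrt n/q_n)\le2q_n^2u_m^2\bar G(u_m)\to0$. Hence $q_n^*=k_n$ and $\log(q_n/q_n^*)\asymp\sqrt{\log n}$. Condition (18) fails, so no hyperpriors are sharply minimax at both $(k_n)$ and $(q_n)$. ∎

**Proof of Proposition 2.** The decision rule enters the preceding proofs only through its threshold form and Lemma 2. For the cutoff $\alpha$, that lemma holds with $\xi=\min(\alpha,1-\alpha)/2$ in place of $1/4$. Proposition 1 allows this $\xi$, and the posterior probabilities bounded in the proof of Theorem 3 tend to zero. The proofs therefore apply unchanged.

Given $s$ and $x$, the mean has posterior law $N\{xs/(1+s),\,s/(1+s)\}$. The credible interval thus excludes zero exactly when $\int\tilde h_v(X_i)\,\Pi(dv\mid X)>\alpha$, where
$$\tilde h_v(x)=\int\Big\{2\Phi\Big(|x|\sqrt{\tfrac s{1+s}}\Big)-1\Big\}\,Q_{x,v}(ds).$$
This function is continuous and nondecreasing in $|x|$. As $|x|\to\infty$, the integrand tends uniformly to zero on $s\le\ell^{-2}$ and to one on $s\ge1$. By Lemma 1(2)–(3), the proof of Lemma 2 applies to $\tilde h_v$. This proves part 1.

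For part 2, replace the posterior by the point mass at the maximizer $\hat v$. Lemmas 2 and 3 are unaffected. In the proof of Proposition 1, the penalized criteria for $X'$ and $\tilde X$ differ by $D(v)$. On $\{\Delta>0\}$, the inequality $\hat v(\tilde X)\ge v_1$ therefore implies $\hat v(X')>v_0$. Proposition 1 holds for this point mass, and Lemma 4 and Theorems 1 and 2 follow as before. ∎
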